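\documentclass[aps,prx,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Me}{M_{\rm eff}}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Collective Activity of Gaussian Random-Mode Networks\\ Beyond Extensive Rank and Diagonal Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The random-mode model relates the spectrum of a coupling matrix to the dimension of the activity it generates. Its four-point function was obtained by nonrigorous calculations that assume extensive rank, overlaps only between paired left and right modes, and stationary activity. We prove a closed formula that lifts all three restrictions. It concerns Gaussian modes, odd sigmoidal neurons, and covariances across trials on a fixed time window, at any fixed coupling strength. In discrete time, it holds with explicit errors for all strengths and overlap matrices that obey a moment condition. In continuous time, it holds for any diverging number of modes up to the order of the network size, provided the strengths are at most a constant times their root mean square and the mode interactions are bounded. For the autonomous $\tanh$ map with independent modes, the predicted dimension is correct at all times and all gains above one if and only if the effective number of modes diverges. In this map, a single overlap between different modes can make the dimension subextensive while leaving the effective rank and the single-neuron statistics unchanged at leading order. The earlier stationary formula is recovered if the mean-field solution relaxes to a stable stationary state. For infinite-time averages, we prove it only in noise-driven networks with weak coupling.
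\end{abstract}

\maketitle

\section{Introduction}

A recurrent network can confine its activity to far fewer dimensions than it has neurons, and a basic task of theory is to predict that number from the couplings. For independent and identically distributed (i.i.d.) couplings, dynamical mean-field theory (DMFT) describes single neurons \cite{scs}, and a two-site extension gives the dimension \cite{cal}. For couplings of fixed rank, the dynamics reduce to a few variables that interact through the overlaps between modes \cite{mo}.

Clark, Marschall, van Meegen, and Litwin-Kumar \cite{rmm} introduced a model between these cases. The couplings among $N$ neurons are a sum of $M$ random rank-one terms with strengths $D_a$. Put
\[
g^2=\frac1N\sum_aD_a^2,\qquad \Me=\frac{(\sum_aD_a^2)^2}{\sum_aD_a^4},
\]
so that $\Me/N$ is their effective rank. Their main result is the four-point function for independent modes,
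\begin{equation}
\Psi(\omega_1,\omega_2)=\frac{1+(N/\Me)\,|g^2S(\omega_1)S(\omega_2)|^2}{|1-g^2S(\omega_1)S(\omega_2)|^2}\,C(\omega_1)C(\omega_2),
\label{eq:old}
\end{equation}
where $C$ and $S$ are the single-neuron correlation and response. They also treat a correlation between each left mode and its own right mode. Their path-integral and cavity calculations take $M/N$ fixed and the state stationary. Overlaps between different modes, which they observe in a connectome, are left open, as are transients.

\subsection{Earlier extensions and present contributions}

Later work has treated four-point functions for other inputs and nonlinearities \cite{zpn,mrt}, and sums of low-rank blocks, one for each task \cite{multi}. Growing but subextensive rank was used in Ref.~\cite{sbg} to compare spiking and rate networks. The most detailed description of collective activity is linear equivalence, according to which the covariance matrix is that of a noise-driven linear network. Shen and Hu \cite{sh} proposed it as an ansatz. Clark \cite{lin} derived it for i.i.d.\ couplings by a cavity method that assumes ergodicity and an exchange of limits, and Wakhloo \cite{wak} derived it diagrammatically. We know of no published proof of Eq.~\eqref{eq:old}, and of no formula for general overlaps. This paper makes three contributions.
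\begin{enumerate}
\item We prove a formula for the four-point function with a general overlap matrix and four distinct times (Sec.~\ref{sec:sol}). It holds for Gaussian modes, odd sigmoids, and trial averages on a fixed window, under the conditions of Sec.~\ref{sec:scaling}. It covers subextensive rank, where both the norm of the coupling matrix and the four-point function diverge. In discrete time we also obtain linear equivalence in this regime.
\item We recover Eq.~\eqref{eq:old} at long times under stated hypotheses. For the autonomous map with independent modes, we show that $\Me\to\infty$ is the exact range of validity of the theory (Sec.~\ref{sec:lim}).
\item For the same map, we show that once off-diagonal overlaps are allowed, the effective rank does not determine even the order of magnitude of the dimension (Sec.~\ref{sec:over}).
\end{enumerate}

The latent variables and the duality between neuronal and temporal covariances come from Ref.~\cite{rmm}. Gaussian conditioning is due to Bolthausen and to Bayati and Montanari \cite{bolt,bm}. Exact finite-size versions and applications to DMFT appear in Refs.~\cite{lu,gerb,ccpv}, and we pass to continuous time by discretization, as in Ref.~\cite{ccm}. These works concern the leading order, at which the overlap between two trials is zero. Our task is to find the fluctuations of that overlap, with an error that is small at every rank.

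\section{Random-mode model}

\subsection{Definition with a general overlap matrix}

Let $\bm J=\bm LD\bm R^\top$, where $D=\diag(D_1,\dots,D_M)$ is deterministic. The rows of the $N\times2M$ matrix $(\bm L,\bm R)$ are i.i.d.\ centered Gaussian vectors with
\[
\E\,\bm L^\top\bm L=\E\,\bm R^\top\bm R=1,\qquad \E\,\bm R^\top\bm L=O .
\]
The overlap matrix $O$ is any real matrix with operator norm $\|O\|\le1$. Reference~\cite{rmm} treats $O=0$ (independent modes) and diagonal $O$.

We may write $\bm R=\bm LO^\top+\bm W(1-OO^\top)^{1/2}$, where $Z=(\bm L,\bm W)$ has i.i.d.\ $\mathcal N(0,1/N)$ entries. Thus $\bm L=ZV_\ell$ and $\bm R=ZV_r$ for deterministic isometries with $V_r^\top V_\ell=O$, and
\begin{equation}
\bm J=ZAZ^\top,\qquad A=V_\ell DV_r^\top,\qquad A^k=V_\ell(DO)^{k-1}DV_r^\top .
\label{eq:A}
\end{equation}
We write $\av X=N^{-1}\tr X$, $X^{k\top}=(X^k)^\top$, and $m_{kl}=\av{A^kA^{l\top}}$ for $k+l\ge1$. In particular $m_{11}=g^2$. Sums over exponents run over positive integers unless stated otherwise.

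\subsection{Rank scaling}
\label{sec:scaling}

\emph{Condition D}, for discrete times $0,\dots,T$. With $\bar T=4(T+1)$ and a constant $K_0$,
\[
g\ge1/K_0,\qquad |m_{10}|\le K_0,\qquad m_{kk}\le K_0\quad(1\le k\le\bar T).
\]
The small parameter is
\[
\epsilon^2=\frac1N+\frac1{N^2}\max_{1\le k\le\bar T}\tr\big[(A^kA^{k\top})^2\big].
\]
No relation between $M$ and $N$ is imposed. For independent modes $A^2=0$, so the condition only says that $g$ is of order one, and $\epsilon^2=1/N+g^4/\Me$.

\emph{Condition C}, for continuous time. As $N\to\infty$, with constants $\alpha_0$ and $b_0$,
\[
M\to\infty,\quad M\le\alpha_0N,\quad \inf_Ng>0,\quad \|D\|\le b_0\sqrt{N/M},\quad \|DO\|\le b_0 .
\]
At extensive rank this allows all bounded strengths with $\inf g>0$, and every overlap matrix. It also allows $M$ to grow arbitrarily slowly.

\section{Network model and summary statistics}

\subsection{Dynamics}

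The nonlinearity $\phi$ is bounded, odd, and $C^2$, with $\phi'$ positive and bounded and $\phi''$ bounded and integrable. Both $\tanh$ and the error function qualify. With $\phi_i(t)=\phi(x_i(t))$, the network is
\begin{equation}
x_i=\xi_i+\kappa h_i,\qquad h_i(t)=\sum_jJ_{ij}\phi_j(t),\qquad 0\le t\le T .
\label{eq:net}
\end{equation}
The $\xi_i$ are i.i.d.\ centered Gaussian processes of fixed law, independent of $\bm J$, with $\E\xi_i(0)^2>0$. They carry the initial condition and any noise.

In discrete time, $\kappa$ is a fixed strictly lower triangular matrix with $\kappa(t+1,t)\ne0$. In continuous time, $\xi_i$ has continuous paths and $(\kappa h)(t)=\int_0^te^{-(t-s)}h(s)\,ds$. The choice $\xi_i(t)=e^{-t}x_i(0)$ gives the autonomous network $(1+\partial_t)x=\bm J\phi(x)$ of Ref.~\cite{rmm}.

\subsection{Two- and four-point functions}

A trial is a draw of $\xi$ at fixed $\bm J$. Activities have zero trial mean because $\phi$ is odd. Define
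\[
\bm C_{ij}(t,s)=\E[\phi_i(t)\phi_j(s)\,|\,\bm J],\qquad
\Psi(t_1,t_2,t_3,t_4)=\frac1N\sum_{ij}\bm C_{ij}(t_1,t_3)\,\bm C_{ij}(t_2,t_4).
\]
The dimension of activity is the participation ratio $\dim(t)=[\tr\bm C(t,t)]^2/[N\Psi(t,t,t,t)]\in[1,N]$.

The single-site problem is
\begin{equation}
\begin{gathered}
x=\xi+\kappa\big(\eta+R\phi(x)\big),\qquad
R=\sum_km_{k0}S^{k-1},\qquad Q=\sum_{k,l}m_{kl}S^{k-1}CS^{(l-1)\top},\\
C(t,s)=\E\,\phi(x(t))\phi(x(s)),\qquad S(t,s)=\E\,\frac{\delta\phi(x(t))}{\delta\eta(s)} .
\end{gathered}
\label{eq:dmft}
\end{equation}
Here $\eta$ is centered Gaussian with covariance $Q$ and is independent of $\xi$. Kernels multiply as operators in time. In discrete time, Eq.~\eqref{eq:dmft} is an explicit recursion. In continuous time under Condition C, it has a unique solution with bounded $S$ (Lemma~\ref{lem:dmft}).

\section{Solution of the random-mode model}
\label{sec:sol}

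\subsection{The four-point function}

For commuting variables $s_1,\dots,s_4$, let $\Gamma_j=s_jA(1-s_jA)^{-1}$. Define the power series
\begin{equation}
F=\frac{\av{\Gamma_1^\top\Gamma_2\Gamma_4^\top\Gamma_3}+Y_{14}+Y_{23}-1}{(1-\av{\Gamma_1\Gamma_2^\top})(1-\av{\Gamma_3\Gamma_4^\top})},\qquad
Y_{jk}=\frac{(1+\av{\Gamma_j\Gamma_k\Gamma_l^\top})(1+\av{\Gamma_j\Gamma_k\Gamma_m^\top})}{1-\av{\Gamma_j\Gamma_k}},
\label{eq:F}
\end{equation}
where $\{j,k,l,m\}=\{1,2,3,4\}$. Let $S_j$ be the operator $S$ acting on the argument $t_j$, and put
\begin{equation}
\Psi_\star(t_1,t_2,t_3,t_4)=F(S_1,S_2,S_3,S_4)\big[C(t_1,t_3)\,C(t_2,t_4)\big].
\label{eq:main}
\end{equation}
That is, the monomial $s_1^ks_2^ls_3^{k'}s_4^{l'}$ contributes $(S^kCS^{k'\top})(t_1,t_3)\,(S^lCS^{l'\top})(t_2,t_4)$. The sum is finite in discrete time.

Following Shen and Hu \cite{sh}, we also consider a linear network with the same couplings,
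\begin{equation}
\phi=\zeta+S(\bm J\phi-R\phi).
\label{eq:lin}
\end{equation}
The $\zeta_i$ are i.i.d.\ centered Gaussian processes with covariance $C-SQS^\top$, which is the covariance of $\phi(x)-S\eta$ in Eq.~\eqref{eq:dmft}. Call the covariance matrix of this network $\bm C^{\rm lin}$.

\begin{theorem}[Discrete time]
\label{thm:d}
Assume Condition D. There is a constant $K$, depending only on $K_0,T,\phi,\kappa$ and the law of $\xi$, such that if $\epsilon\le1/K$, then at all time arguments
\begin{gather*}
\E\,|\av{\bm C}-C|^2\le K\epsilon^2,\qquad
|\E\Psi-\Psi_\star|\le KN\epsilon^3,\qquad
\E\,|\Psi-\Psi_\star|^2\le KN^2\epsilon^5,\\
\E\,\|\bm C-\bm C^{\rm lin}\|_F^2\le KN^2\epsilon^3 .
\end{gather*}
\end{theorem}

\begin{theorem}[Continuous time]
\label{thm:c}
Assume Condition C. The series \eqref{eq:main} converges. At any fixed times, $\av{\bm C}-C\to0$ and $(M/N)(\Psi-\Psi_\star)\to0$ in probability.
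\end{theorem}

Theorem~\ref{thm:d} is proved in Appendixes~\ref{app:fl} and \ref{app:cov}, and Theorem~\ref{thm:c} in Appendix~\ref{app:ct}. Neither requires weak coupling or external noise.

\subsection{Interpreting the solution}

For independent modes, $\Gamma_j=s_jA$ and $Y_{jk}=1$, so
\begin{equation}
F=\frac{1+(N/\Me)\,g^4s_1s_2s_3s_4}{(1-g^2s_1s_2)(1-g^2s_3s_4)} .
\label{eq:F0}
\end{equation}
The coefficients have size $N\epsilon^2=1+g^4N/\Me$. The errors in Theorem~\ref{thm:d} are smaller by a factor $\epsilon$ for the mean and $\sqrt\epsilon$ for a single network. Under Condition C, $\Me$ is of order $M$, which explains the normalization in Theorem~\ref{thm:c}.

Equation~\eqref{eq:main} separates connectivity from dynamics. The function $F$ depends only on $D$ and $O$, and the neuron model enters only through $C$ and $S$. In particular, a transient needs no four-time order parameter, since $\Psi_\star$ is an explicit sum of products of two-time kernels.

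\section{Limiting behavior}
\label{sec:lim}

\subsection{Stationary states}

\begin{proposition}
\label{prop:stat}
Consider a solution of Eq.~\eqref{eq:dmft} for all $t\ge0$. Suppose that, as $t\to\infty$, $C(t,t+\tau)$ converges to a continuous function $C_\infty(\tau)$ and $S(t,t-\cdot)\to S_\infty$ in $L^1$. Suppose also that $F$ converges absolutely at $s_1=\dots=s_4=\theta$ for some $\theta>\|S_\infty\|_1$. Then $\Psi_\star(t,t,t+\tau_1,t+\tau_2)$ converges, and its limit has Fourier transform
\begin{equation}
F\big(S_\infty(\omega_1)^*,S_\infty(\omega_2)^*,S_\infty(\omega_1),S_\infty(\omega_2)\big)\,C_\infty(\omega_1)C_\infty(\omega_2).
\label{eq:freq}
\end{equation}
\end{proposition}

For independent modes, Eq.~\eqref{eq:freq} is Eq.~\eqref{eq:old}. In continuous time $S_\infty(\tau)=\beta e^{-\tau}$ with $\beta=\E\phi'(x)$, and the hypothesis on $F$ is the usual stability condition $g\beta<1$.

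Reference~\cite{rmm} defines covariances by time averages. Let $\Psi^{\rm time}(\tau_1,\tau_2)$ be the four-point function built from infinite-time averages at fixed $N$. At weak coupling we can exchange the two limits.

\begin{proposition}
\label{prop:time}
In continuous time, let $\xi$ have covariance $\sigma_0^2e^{-|t-s|}$, corresponding to white-noise input. Assume Condition C with $b_0$ below a positive constant that depends only on $\phi,\sigma_0,\alpha_0$. Then the time averages exist with probability tending to one, and
\[
\frac MN\big[\Psi^{\rm time}(\tau_1,\tau_2)-\Psi_\star(t,t,t+\tau_1,t+\tau_2)\big]\to0
\]
in probability as $N\to\infty$ and then $t\to\infty$. If $O=0$ and $g$ is fixed, $\Psi^{\rm time}$ equals the inverse Fourier transform of Eq.~\eqref{eq:old}, up to $o(N/M)$ in probability.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:long}.

\subsection{The exact range of effective ranks}

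Consider the map $x(t+1)=\bm J\tanh x(t)$ with $O=0$ and $g>1$, which is its mean-field chaotic regime \cite{mss}. Here relaxation can be checked directly. Equation~\eqref{eq:dmft} gives $x(t+1)=\eta(t)$ and $Q=g^2C$. By oddness and induction, $C$ is diagonal. Write $C_t=C(t,t)$ and $\beta_t=S(t,t-1)=\E\phi'(x(t))$.

The variance of $x(t)$ evolves by $q\mapsto g^2\E\tanh^2(\sqrt q\,G)$, with $G$ standard normal. This function is increasing, and its ratio to $q$ decreases strictly from $g^2$ to $0$. Hence the variance converges to the positive fixed point $q_*$, and $\beta_t$ converges to a limit $\beta$. Gaussian integration by parts and the strict Cauchy--Schwarz inequality give $\lambda:=g^2\beta^2<1$. As $g\downarrow1$, $q_*\to0$ and $\lambda\to1$. Put
\[
\Sigma_j(t)=\sum_{k=j}^t\Big(g^{2k}\beta_t^2\cdots\beta_{t-k+1}^2\frac{C_{t-k}}{C_t}\Big)^2 ,
\]
which tends to $\lambda^{2j}/(1-\lambda^2)$ by dominated convergence. By Eq.~\eqref{eq:F0}, the predicted dimension is
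\begin{equation}
\dim_\star(t)=\frac{NC_t^2}{\Psi_\star(t,t,t,t)}=\frac N{1+(1+N/\Me)\Sigma_1(t)}\ \xrightarrow[t\to\infty]{}\ \frac{1-\lambda^2}{1/N+\lambda^2/\Me}.
\label{eq:dim}
\end{equation}

\begin{corollary}
\label{cor:iff}
Take any sequence of strength profiles, rescaled to coupling strength $g$. For this map, $\dim(t)/\dim_\star(t)\to1$ in probability for every $g>1$ and $t\ge1$ if and only if $\Me\to\infty$.
\end{corollary}

\begin{proof}
If $\Me\to\infty$, then $\epsilon\to0$. By Eq.~\eqref{eq:dim}, $\Psi_\star(t,t,t,t)$ is of order $N\epsilon^2$, so Theorem~\ref{thm:d} applies. Conversely, suppose $\Me\le M_0$ along a subsequence. Choose $g$ near $1$, and then $t$ large, so that $\Sigma_1(t)>2M_0$. Then $\dim_\star(t)<1/2$, whereas $\dim(t)\ge1$.
\end{proof}

For a power law $D_a\propto a^{-\theta}$ with $M=N$, the dimension therefore has order
\[
N\ \ (0\le\theta<\tfrac14),\qquad \frac N{\log N}\ \ (\theta=\tfrac14),\qquad N^{2-4\theta}\ \ (\tfrac14<\theta<\tfrac12),\qquad(\log N)^2\ \ (\theta=\tfrac12),
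\]
with constants given by Eq.~\eqref{eq:dim}. Only the first case has extensive effective rank. For $\theta>1/2$, $\Me$ is bounded and the prediction fails for some $g$ and $t$.

The path integral of Ref.~\cite{rmm} computes the fluctuations of the overlap between two times on one trajectory. For the map we obtain this quantity too (Appendix~\ref{app:one}). For fixed $t>s$,
\begin{equation}
N\,\E\Big(\frac1N\sum_i\phi_i(t)\phi_i(s)\Big)^2=\Psi_\star(t,s,t,s)+\mathcal O(N\epsilon^3).
\label{eq:one}
\end{equation}

\section{Mode overlaps}
\label{sec:over}

If $O=\diag(\rho_a)$, each trace in Eq.~\eqref{eq:F} is an average over $(D_a,\rho_a)$, and Eq.~\eqref{eq:freq} becomes the overlap formula of Ref.~\cite{rmm}. For general $O$, the traces also count chains of distinct modes. One short chain can control the dimension.

\begin{corollary}
Consider the $\tanh$ map with $M=N$, $D_1=D_2=N^\theta$, and $D_a=g_0>1$ for $a\ge3$, where $1/8<\theta<1/4$. Then $g\to g_0$ and $\Me/N\to1$. Fix $t\ge2$. If $O=0$, then $\dim(t)$ has order $N$. If instead $O_{21}=1$ and all other overlaps vanish, then $C$ and $S$ have the same limits as before, but
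\[
\dim(t)/N^{2-8\theta}\to g_0^8/\Sigma_2(t)\quad\text{in probability},
\]
with $\Sigma_2$ evaluated at $g_0$.
\end{corollary}

\begin{proof}
The first case follows from Corollary~\ref{cor:iff}. In the second, $DOD$ has the single nonzero entry $N^{2\theta}$, and $A^3=0$. Apart from $m_{11}$, the only nonzero moment is $m_{22}=N^{4\theta-1}\to0$. Thus Condition D holds and the limit of Eq.~\eqref{eq:dmft} is unchanged. Also $\epsilon^2\sim N^{8\theta-2}\to0$.

The coefficient of $(s_1s_2s_3s_4)^2$ in $\av{\Gamma_1^\top\Gamma_2\Gamma_4^\top\Gamma_3}$ is $N^{8\theta-1}\to\infty$, and the other coefficients are $\mathcal O(1+N^{7\theta-1})$. Hence, coefficient by coefficient,
\[
N^{1-8\theta}F\to\frac{(s_1s_2s_3s_4)^2}{(1-g_0^2s_1s_2)(1-g_0^2s_3s_4)} .
\]
Theorem~\ref{thm:d} gives the claim.
\end{proof}

Every dimension exponent in $(0,1)$ thus occurs at the same limiting coupling strength and effective rank.

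\section{Discussion}

\subsection{Order of limits}

Theorems~\ref{thm:d} and \ref{thm:c} fix the time window before $N$ grows. We have not proved that the continuous-time DMFT relaxes in the chaotic phase. There this is a hypothesis of Proposition~\ref{prop:stat}, just as stationarity is an assumption in Ref.~\cite{rmm}. Nor have we proved that trial averages and infinite-time averages agree in that phase.

\subsection{Other extensions}

Gaussianity of the modes is needed for conditioning, and oddness makes different trials uncorrelated at leading order. We do not treat preactivation covariances or heterogeneous neurons. Power-law strengths are covered only in discrete time, because Lemma~\ref{lem:lip} uses the bound on $\|D\|$.

\section{Conclusion}

On fixed time windows, one function of the strengths and overlaps, Eq.~\eqref{eq:F}, converts single-neuron statistics into the four-point function of a Gaussian random-mode network. It applies from extensive rank down to ranks that diverge arbitrarily slowly.

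\appendix

\section{Fluctuations of the overlap between trials}
\label{app:fl}

Time is discrete here and in Appendix~\ref{app:cov}. Constants $K$ and $\mathcal O(\cdot)$ depend only on the data listed in Theorem~\ref{thm:d}.

\subsection{Preliminaries}

We first show that $C,Q\succeq1/K$. The matrix $(m_{kl})_{k,l\ge1}$ is positive semidefinite, so it dominates $(m_{k1}m_{l1}/g^2)$. Therefore $Q\succeq XCX^\top$, where $X=g^{-1}\sum_km_{k1}S^{k-1}$ is lower triangular with diagonal $g$. If $C$ is nonsingular up to time $t$, then so is $Q$. In that case $\eta(t)$, and hence $\phi(x(t+1))$, has positive variance given $\xi$ and the earlier $\eta(s)$. These variables determine the earlier activities, so $C$ is nonsingular up to time $t+1$. The induction starts from $C(0,0)>0$.

By Condition D and Cauchy--Schwarz, all $m_{kl}$ with $k,l\le\bar T$ are bounded. They lie in a compact set on which the preceding argument applies and $C,S,Q,R$ are continuous. The bounds are therefore uniform.

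Let $\mathcal F(\eta,\xi)$ be the activity that solves the first equation of \eqref{eq:dmft} with $R$ held fixed. It is odd, it is strictly causal in $\eta$, and its first two $\eta$-derivatives are bounded. A neuron of the network satisfies exactly
\begin{equation}
\phi_i=\mathcal F(h_i-R\phi_i,\xi_i).
\label{eq:exact}
\end{equation}
The linear network \eqref{eq:lin} satisfies the same equation with $\mathcal F=\zeta+S\eta$ and $\zeta$ in place of $\xi$. This choice has the same $C$ and $S$.

Run four trials in succession with the same $Z$. Each may be of either type. Number the pairs (trial, time) by $j=1,\dots,\bar T$, and set
\[
u_j=Z^\top\phi_j,\qquad z_j=Au_j,\qquad h_j=Zz_j .
\]
Time matrices act on the index $j$, and $C,S,Q,R$ are extended block-diagonally over trials. For two families of vectors, write $[v,v']_{jk}=v_j\cdot v'_k/N$. Put $\hat C=[\phi,\phi]$ and $\hat Q=[z,z]$. The exponent $1/2$ denotes the lower triangular Cholesky factor.

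\subsection{Exact representation}

\begin{lemma}
\label{lem:rep}
On an enlarged probability space there are independent standard Gaussian vectors $a_j\in\mathbb R^{2M}$ and $b_j\in\mathbb R^N$, independent of the drives, such that
\begin{equation}
u=\hat C^{1/2}a+\hat Sz,\qquad h=\hat Q^{1/2}b+\hat R\phi,\qquad[\phi,h]=[u,z].
\label{eq:rep}
\end{equation}
The random matrix $\hat S$ is strictly lower triangular, and $\hat R$ is lower triangular.
\end{lemma}

\begin{proof}
Condition on the drives and reveal $u_1,h_1,u_2,h_2,\dots$ in order. Each vector to which $Z$ or $Z^\top$ is applied is determined by the past. Given the past, $Z$ is thus a known matrix plus $\Pi_\phi^\perp\tilde Z\Pi_z^\perp$. Here $\tilde Z$ is an independent copy of $Z$, the projections remove the vectors already used, and the known matrix is annihilated by this two-sided projection.

Let $e_j$ and $f_j$ be the Gram--Schmidt vectors of $\phi_j$ and $z_j$. The component of $\sqrt NZ^\top e_j$ orthogonal to $z_1,\dots,z_{j-1}$ is conditionally standard Gaussian on that subspace. Complete it to a standard Gaussian $a_j$ using fresh variables. Obtain $b_j$ in the same way from the component of $\sqrt NZf_j$ orthogonal to $\phi_1,\dots,\phi_j$. If a Gram--Schmidt vector vanishes, use an entirely fresh vector.

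Each new vector is standard Gaussian given the past, which proves independence. Expanding $\phi_j$ and $z_j$ in the Gram--Schmidt bases gives the first two identities. The third is $\phi_j^\top Zz_k=u_j\cdot z_k$.
\end{proof}

Iterating $z=Au$ gives
\begin{equation}
z=\sum_{k\le\bar T}\hat S^{k-1}\hat C^{1/2}A^ka .
\label{eq:z}
\end{equation}
Define reference variables, which are centered and independent across trials:
\[
\gamma=C^{1/2}a,\qquad z^0=\sum_kS^{k-1}A^k\gamma,\qquad \eta=Q^{1/2}b,\qquad \phi_i^0=\mathcal F(\eta_i,\xi_i).
\]
Let $G_i=\partial_\eta\mathcal F(\eta_i,\xi_i)$, so that $\E G_i=S$. Equation~\eqref{eq:dmft} and Gaussian integration by parts give
\begin{equation}
\E[\phi^0,\phi^0]=C,\qquad\E[\phi^0,\eta]=SQ,\qquad\E[z^0,z^0]=Q,\qquad\E[z^0,\gamma]=RC .
\label{eq:means}
\end{equation}

Let $\chi_i=1+|\eta_i|+|\xi_i|$, with norms taken over all trials and times. Let $\cE$ be $\epsilon$ plus the largest deviation from its mean of any of the following quantities:
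\begin{itemize}
\item an entry of $[A^ka,A^la]$, for $0\le k,l\le\bar T$ with $k+l\ge1$;
\item the neuron average of a product of two entries of $(\eta_i,\phi^0_i)$, possibly multiplied by an entry of $G_i$;
\item the neuron average of $\chi_i^4$.
\end{itemize}
Quantities of the first kind are Gaussian quadratic forms with standard deviation at most $\sqrt2\|A^{k\top}A^l\|_F/N\le K\epsilon$. This bound follows from H\"older's inequality for Schatten norms if $k,l\ge1$, and from Condition D otherwise. By hypercontractivity, the $L^p$ norms of Gaussian polynomials of bounded degree are comparable \cite{janson}. The other quantities are i.i.d.\ averages with all moments bounded. Hence $\|\cE\|_{L^p}\le K_p\epsilon$ for every $p$.

\subsection{Concentration}

\begin{lemma}
\label{lem:conc}
There is a constant $c_0>0$ such that, on the event $\cE\le c_0$, the matrices $\hat C-C$, $\hat Q-Q$, $\hat S-S$, and $\hat R-R$ are $\mathcal O(\cE)$, and $|\phi_i-\phi_i^0|\le K\cE\chi_i$ for every neuron $i$.
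\end{lemma}

\begin{proof}
Assume the claims for indices below $j$. For small $c_0$, every leading block of $\hat C$ or $\hat Q$ that has been controlled has a bounded inverse, and its Cholesky factor is within $\mathcal O(\cE)$ of the deterministic one.

(i) At indices below $j$, Eq.~\eqref{eq:rep} gives $h_i-R\phi_i=\eta_i+\mathcal O(\cE\chi_i)$. By Eq.~\eqref{eq:exact} and strict causality, the bound on $\phi_i-\phi_i^0$ extends to index $j$. This controls row $j$ of $\hat C$.

(ii) Consider the entries $(j,k)$, $k<j$, of $[\phi,h]=\hat C^{1/2}[a,z]+\hat S\hat Q$. By Eqs.~\eqref{eq:z} and \eqref{eq:means}, the left side is $SQ+CR^\top+\mathcal O(\cE)$, and the first term on the right is $CR^\top+\mathcal O(\cE)$. Inverting the leading block of $\hat Q$ controls row $j$ of $\hat S$.

(iii) Equation~\eqref{eq:z} now controls row $j$ of $\hat Q$. It also shows that $[u,z]=SQ+CR^\top+\mathcal O(\cE)$ in the entries $(k,j)$, $k\le j$.

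(iv) In those entries, $[u,z]=[\phi,\hat Q^{1/2}b]+\hat C\hat R^\top$, and the first term is $SQ+\mathcal O(\cE)$. Inverting the leading block of $\hat C$ controls row $j$ of $\hat R$.
\end{proof}

\subsection{Linearization}

Work on the event $\cE\le c_0$, and write $\simeq$ for equality up to $\mathcal O(\cE^2)$. Define lower triangular matrices $P,P'=\mathcal O(\cE)$ by $\hat Q^{1/2}=(1+P)Q^{1/2}$ and $\hat C^{1/2}=(1+P')C^{1/2}$. Then
\[
h-R\phi=\eta+P\eta+(\hat R-R)\phi,\qquad u-Sz=\gamma+P'\gamma+(\hat S-S)z .
\]
Taylor expansion of Eqs.~\eqref{eq:exact} and \eqref{eq:z} gives
\begin{equation}
\begin{aligned}
\phi_i&=\phi_i^0+G_i\big(P\eta_i+(\hat R-R)\phi_i^0\big)+\mathcal O(\cE^2\chi_i^2),\\
z&=z^0+\sum_kS^{k-1}A^k\big(P'\gamma+(\hat S-S)z^0\big)+\sum_{k\le\bar T}\mathcal O(\cE^2)\,A^ka .
\end{aligned}
\label{eq:taylor}
\end{equation}

Fix trials $\mu>\mu'$. Let $c,q,\rho,\sigma,p,p'$ be the $(\mu,\mu')$ blocks of $\hat C,\hat Q,\hat R,\hat S,P,P'$. By triangularity, $q\simeq pQ$ and $c\simeq p'C$. Let $n_{\phi\phi}$, $n_{\phi\eta}$, $n_{z\gamma}$, and so on be the same block of $[\phi^0,\phi^0]$, $[\phi^0,\eta]$, $[z^0,\gamma]$, and so on.

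Insert Eq.~\eqref{eq:taylor} into an inner product between the two trials. Each first-order term is an $\mathcal O(\cE)$ coefficient times one of the averages that define $\cE$. Replacing that average by its mean costs $\mathcal O(\cE^2)$. A correction to trial $\mu'$ then contributes nothing, because it involves no variable of trial $\mu$ and the other factor is centered. For the same reason, a correction to trial $\mu$ contributes only through its $(\mu,\mu')$ block. Using Eq.~\eqref{eq:means}, the $(\mu,\mu')$ blocks satisfy
\begin{align*}
c&\simeq n_{\phi\phi}+SqS^\top+S\rho C,\\
[\phi,h-R\phi]&\simeq n_{\phi\eta}+Sq+S\rho SQ,\\
[h-R\phi,\phi]&\simeq n_{\eta\phi}+qS^\top+\rho C,\\
q&\simeq n_{zz}+\sum_{k,l}m_{kl}S^{k-1}cS^{(l-1)\top}+\sum_{k,l,j}m_{k+l,j}S^{k-1}\sigma S^{l-1}CS^{(j-1)\top},\\
[z,u-Sz]&\simeq n_{z\gamma}+Rc+\sum_{k,l}m_{k+l,0}S^{k-1}\sigma S^{l-1}C,\\
[u-Sz,z]&\simeq n_{\gamma z}+cR^\top+\sigma Q .
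\end{align*}

Let $X\otimes X'$ act on matrices by $c\mapsto XcX'^\top$, and put $w=\sum_{k,l}m_{k+l,0}\,S^{k-1}\otimes S^{(l-1)\top}$. In the exact identities $[h,\phi]=[z,u]$ and $[\phi,h]=[u,z]$, all terms containing $c$ or $q$ cancel. What remains is
\begin{equation}
\mathcal M\binom\rho\sigma\simeq\nu:=\binom{n_{z\gamma}-n_{\eta\phi}}{n_{\phi\eta}-n_{\gamma z}},\qquad
\mathcal M=\begin{pmatrix}1\otimes C&0\\0&1\otimes Q\end{pmatrix}\mathcal M_0,\qquad
\mathcal M_0=\begin{pmatrix}1&-w\\-S\otimes S^\top&1\end{pmatrix}.
\label{eq:M}
\end{equation}
Eliminating $q$ from the first and fourth relations gives $(1-U)c\simeq n_0+\mathcal Y\binom\rho\sigma$, where
\[
U=\sum_{k,l}m_{kl}\,S^k\otimes S^l,\qquad n_0=n_{\phi\phi}+Sn_{zz}S^\top,\qquad
\mathcal Y=\Big(S\otimes C,\ \sum_{k,l,j}m_{k+l,j}\,S^k\otimes S^jCS^{(l-1)\top}\Big).
\]
Since $S$ is nilpotent, $1-U$ and $\mathcal M$ have bounded inverses. We claim that
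\begin{equation}
\|c-\ell\|_{L^4}\le K\epsilon^2,\qquad\|\ell\|_{L^8}\le K\epsilon,\qquad\text{where }\ \ell=(1-U)^{-1}(n_0+\mathcal Y\mathcal M^{-1}\nu).
\label{eq:ell}
\end{equation}

We always have $|\ell|\le K\cE$, and we have shown that $c\simeq\ell$ when $\cE\le c_0$. The complementary event has probability $\mathcal O(\epsilon^{16})$, so it suffices to bound the moments of $c$, or of the diagonal entries of $\hat C$. For a nonlinear trial these entries are bounded. For a linear trial they are Gaussian polynomials of bounded degree, and by Lemma~\ref{lem:conc} they are at most $K$ with probability $1-\mathcal O(\epsilon)$. For small $\epsilon$, hypercontractivity and the Paley--Zygmund inequality then bound all their moments. This proves Eq.~\eqref{eq:ell}.

\section{Calculation of the four-point function}
\label{app:cov}

The neuronal terms $n_{\phi\phi},n_{\phi\eta},n_{\eta\phi}$ are centered and independent of the centered mode terms $n_{zz},n_{z\gamma},n_{\gamma z}$. Independence of the two trials gives two rules. For single-site variables $v,v',y,y'\in\{\phi^0,\eta\}$,
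\[
N\Cov(n_{vy},n_{v'y'})=\E[vv'^\top]\otimes\E[yy'^\top].
\]
For the modes,
\[
N\Cov\big([A^k\gamma^\mu,A^l\gamma^{\mu'}],[A^{k'}\gamma^\mu,A^{l'}\gamma^{\mu'}]\big)=\av{A^{k\top}A^lA^{l'\top}A^{k'}}\,C\otimes C .
\]
Put $\mathcal D=\diag(Q\otimes1,\,C\otimes1)$ and $\Upsilon=(1\otimes C)\,w\,(C\otimes1)+QS^\top\otimes SQ$. The rules give
\begin{align*}
N\Cov(\nu,\nu)&=\begin{pmatrix}2Q\otimes C&-\Upsilon\\-\Upsilon^\top&2C\otimes Q\end{pmatrix}=\mathcal M\mathcal D+\mathcal D\mathcal M^\top,\\
N\Cov(n_0,\nu_1)&=\sum_{k,l,j}m_{k+l,j}\,S^jCS^{(k-1)\top}\otimes S^lC\ -\ SQ\otimes C,\\
N\Cov(n_0,\nu_2)&=C\otimes SQ\ -\ \sum_{k,l,j}m_{k+l,j}\,S^kC\otimes S^jCS^{(l-1)\top}.
\end{align*}
The two subtracted terms are the entries of $\mathcal Y\mathcal D$. Call the other two $\mathcal P=(\mathcal P_1,\mathcal P_2)$, so that $N\Cov(n_0,\nu)=\mathcal P-\mathcal Y\mathcal D$. In the covariance of $n_0+\mathcal Y\mathcal M^{-1}\nu$, the terms containing $\mathcal D$ cancel, leaving
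\begin{equation}
(1-U)\,N\Cov(\ell,\ell)\,(1-U)^\top=N\Cov(n_0,n_0)+\mathcal T+\mathcal T^\top,\qquad\mathcal T=\mathcal Y\mathcal M^{-1}\mathcal P^\top .
\label{eq:cov}
\end{equation}
The inverses of $C$ and $Q$ also cancel:
\[
\mathcal T=\mathcal Y\mathcal M_0^{-1}\binom{\sum_{k,l,j}m_{k+l,j}\,S^{k-1}CS^{j\top}\otimes S^{l\top}}{C\otimes S^\top}.
\]

Every entry of $\mathcal M_0^{-1}$ is a polynomial in $S\otimes1$ and $1\otimes S^\top$. Every term on the right of Eq.~\eqref{eq:cov} therefore has the form $S^kCS^{k'\top}\otimes S^lCS^{l'\top}$ with nonnegative exponents. Record such a term as $s_1^ks_2^ls_3^{k'}s_4^{l'}$. With $W=\av{\Gamma_1\Gamma_4}$ and $X_j=\av{\Gamma_1\Gamma_4\Gamma_j^\top}$, the record of $\mathcal T$ is
\[
\frac1{1-W}\begin{pmatrix}s_1&X_2/s_4\end{pmatrix}
\begin{pmatrix}1&W/(s_1s_4)\\s_1s_4&1\end{pmatrix}\binom{X_3/s_1}{s_4}
=\frac{W+X_2+X_3+X_2X_3}{1-W}=Y_{14}-1 .
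\]
Transposition exchanges $s_1$ with $s_3$ and $s_2$ with $s_4$, so $\mathcal T^\top$ gives $Y_{23}-1$. The term $N\Cov(n_0,n_0)$ gives $1+\av{\Gamma_1^\top\Gamma_2\Gamma_4^\top\Gamma_3}$. Multiplication by $U$ on the left multiplies a record by $\av{\Gamma_1\Gamma_2^\top}$, and multiplication by $U^\top$ on the right multiplies it by $\av{\Gamma_3\Gamma_4^\top}$. Hence
\begin{equation}
N\,\E\,\ell(t_1,t_2)\,\ell(t_3,t_4)=\Psi_\star(t_1,t_2,t_3,t_4).
\label{eq:ellcov}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:d}]
The first bound follows from Lemma~\ref{lem:conc} and conditional Jensen. Trials are independent given $\bm J$, so
\[
\Psi(t_1,t_2,t_3,t_4)=N\,\E[c(t_1,t_2)\,c(t_3,t_4)\,|\,\bm J].
\]
Equations~\eqref{eq:ell} and \eqref{eq:ellcov} give $\E\Psi=\Psi_\star+\mathcal O(N\epsilon^3)$ and $\Psi_\star=\mathcal O(N\epsilon^2)$.

Similarly, $\E\Psi^2$ is $N^2$ times the mean of a product of four overlaps, two from the trials $(2,1)$ and two from the trials $(4,3)$. The variables $\ell$ of these two pairs are independent. Thus $\E\Psi^2=\Psi_\star^2+\mathcal O(N^2\epsilon^5)$, which gives the third bound.

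Finally, each trial was allowed to be linear or nonlinear. The three Frobenius inner products among $\bm C(t,s)$ and $\bm C^{\rm lin}(t,s)$ therefore all have mean $N\Psi_\star(t,t,s,s)+\mathcal O(N^2\epsilon^3)$. Expanding the square gives the last bound.
\end{proof}

\section{Continuous time}
\label{app:ct}

Assume Condition C. Let $\underline t=\delta\lfloor t/\delta\rfloor$, $\xi^\delta(t)=\xi(\underline t)$, and $\kappa^\delta(t,s)=\kappa(\underline t,s)$. With these data, Eqs.~\eqref{eq:net} and \eqref{eq:dmft} have piecewise constant solutions and reduce to their discrete-time versions. We write $o_\delta(1)$ for a quantity that vanishes as $\delta\to0$, uniformly in $N$.

By Eq.~\eqref{eq:A}, $A^k$ has rank at most $M$ and norm at most $b_0^k\sqrt{N/M}$, and $m_{k0}=\av{(DO)^k}$. It follows that $|m_{kl}|\le Kb_0^{k+l}$ and that $(M/N)F$ is holomorphic and bounded on a polydisc, uniformly in $N$. For each fixed $\delta$, Condition D holds with $\epsilon^2=\mathcal O(1/M)$. Theorem~\ref{thm:d} thus proves the assertions of Theorem~\ref{thm:c} for the discretized system. It remains to let $\delta\to0$ in the formula and in the network.

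\subsection{Single-site problem}

\begin{lemma}
\label{lem:dmft}
Equation~\eqref{eq:dmft} has a unique solution with bounded $S$, and the series \eqref{eq:main} converges. Moreover, $C-C^\delta$ and $(M/N)(\Psi_\star-\Psi_\star^\delta)$ are $o_\delta(1)$.
\end{lemma}

\begin{proof}
Take a probability space with separable $L^2$ that carries $\xi$ and an independent infinite-dimensional centered Gaussian space. Fix a linear isometry $\mathcal I$ from $L^2\otimes\mathbb R^{2M\times2M}$ into that Gaussian space. Given a causal kernel $S$ and a measurable curve $\psi(t)\in L^2$ of norm at most $\|\phi\|_\infty$, set
\[
\eta(t)=\mathcal I\Big(N^{-1/2}\sum_k(S^{k-1}\psi)(t)\otimes A^k\Big).
\]
This process has the covariance $Q$ built from $S$ and $\E\psi(t)\psi(s)$. Solve the Volterra equations $x=\xi+\kappa(\eta+R\phi(x))$ and $G=\phi'(x)\kappa(1+RG)$, and return the pair $(\phi(x),\E G)$. Fixed points of this map solve Eq.~\eqref{eq:dmft}.

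The norm $\|S\|_{(p)}=\sup_t\int e^{-p(t-s)}|S(t,s)|\,ds$ is submultiplicative, and $\kappa$ and $\kappa^\delta$ have norm at most $1/p$. Choose $r$ less than half of both $1/b_0$ and the radius of the polydisc. On the ball $\|S\|_{(p)}\le r$, the operator $R$ is bounded independently of $p$. For large $p$, the Neumann series shows that $G$ is a bounded kernel with $\|G\|_{(p)}\le r$. Fix such a $p$. The map then preserves the ball.

For two inputs, let
\[
d(t)=\sup_{s\le t}\|\psi(s)-\tilde\psi(s)\|_{L^2}+\sup_{s\le t}\int|S-\tilde S|(s,s')\,ds' .
\]
By causality and geometric convergence, both $\|\eta-\tilde\eta\|_{L^2}$ and the absolute row integrals of $R-\tilde R$ are at most $Kd(t)$ up to time $t$. Apply Gronwall's inequality first to $\|x-\tilde x\|_{L^2}$ and then to the expected absolute row integrals of $G-\tilde G$. The outputs satisfy $d_{\rm out}(t)\le K\int_0^td(s)\,ds$. Picard iteration therefore converges to a unique fixed point. The kernels $(C,S)$ of the output depend only on those of the input, so iterating from any other solution shows that its kernels are the same.

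If the second input is processed with $(\xi^\delta,\kappa^\delta)$, the bound on $d_{\rm out}$ gains a term $o_\delta(1)$. By Gronwall's inequality, the two fixed points are within $o_\delta(1)$. Finally, each $S_j$ has norm at most $r$ for the supremum norm with weight $e^{-p(t_1+\dots+t_4)}$. Cauchy's estimates for $(M/N)F$ give convergence of Eq.~\eqref{eq:main} and the bound on $\Psi_\star-\Psi_\star^\delta$.
\end{proof}

\subsection{A Lipschitz bound in mode space}

The norm of $\bm J$ may diverge, so we work with the modes. Write
\[
x=\xi+\bm Ly,\qquad y=\kappa f(\xi,y),\qquad f(\xi,y)=D\bm R^\top\phi(\xi+\bm Ly).
\]
We condition on $\bm L$ and assume $\|\bm L\|\le2+\sqrt{\alpha_0}$, which holds with probability tending to one \cite{versh}. For $\xi,v\in\mathbb R^N$, with $\circ$ the entrywise product, put
\[
\Lambda(\xi,v)=b_0\|\bm L\|\,\|\phi'\|_\infty|v|+b_0\sqrt{N/M}\,\sup_y\big|\bm W^\top\big(\phi'(\xi+\bm Ly)\circ v\big)\big| .
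\]
This bounds the derivative of $f$ when its argument $\xi+\bm Ly$ moves in the direction $v$. Therefore
\begin{equation}
|f(\xi,y)-f(\xi',y')|\le\Lambda(\xi)\,|y-y'|+\Theta(\xi,\xi'),
\label{eq:lip}
\end{equation}
where $\Lambda(\xi)=\sup_{|e|=1}\Lambda(\xi,\bm Le)$ and $\Theta(\xi,\xi')=\int_0^1\Lambda(\xi'+r(\xi-\xi'),\xi-\xi')\,dr$.

\begin{lemma}
\label{lem:lip}
Fix $\xi$, $v\neq0$, and $r\ge0$. Each of $\Lambda(\xi,v)/|v|$ and $\Lambda(\xi)$ exceeds $Kb_0(1+r)$ with probability at most $e^{-Mr^2}$ over $\bm W$. Here $K$ depends only on $\phi$ and $\alpha_0$.
\end{lemma}

\begin{proof}
We use two results from Chapter 8 of Ref.~\cite{versh}. A class of sets of VC dimension $d$ has $L^2(\mu)$ covering numbers at most $(2/\varepsilon)^{Kd}$, for every probability measure $\mu$. The expected supremum of a centered Gaussian process is at most $K$ times the integral of the square root of its metric entropy.

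For fixed $\vartheta$, the sets $\{i:\xi_i+(\bm Ly)_i>\vartheta\}$, $y\in\mathbb R^M$, have VC dimension at most $M+1$. Take $\mu_i=v_i^2/|v|^2$, and write $\phi'(x)=\int1_{x>\vartheta}\,\phi''(\vartheta)\,d\vartheta$. For a standard Gaussian vector $\mathsf g$, the two results give
\[
\E\sup_y\Big|\sum_i\mathsf g_iv_i\,\phi'(\xi_i+(\bm Ly)_i)\Big|\le K\sqrt M\,|v| .
\]
The supremum is $K|v|$-Lipschitz in $\mathsf g$. Apply Gaussian concentration with $\mathsf g=\sqrt N\bm We'$, where $e'$ ranges over a $1/2$-net of the unit sphere with at most $5^M$ points. This proves the first bound. The map $e\mapsto\Lambda(\xi,\bm Le)$ is a seminorm, so a second net proves the other.
\end{proof}

\subsection{Removing the discretization}

By Lemma~\ref{lem:lip} and Jensen's inequality,
\[
\mathcal G=\exp\int_0^T\big[\Lambda(\xi(s))+\Lambda(\xi^\delta(s))\big]\,ds
\]
has all moments bounded over $(\bm W,\xi)$, uniformly in $N$ and $\delta$. Also, $\Theta(\xi,\xi')$ has $L^p(\bm W)$ norm at most $K_p|\xi-\xi'|$. Since $f(0,0)=0$, Eq.~\eqref{eq:lip} and Gronwall's inequality show that $y^\delta(t)$ and $f^\delta(t)=f(\xi^\delta(t),y^\delta(t))$ have $L^p$ norms at most $K_p\sqrt N$. Using $\int|\kappa-\kappa^\delta|^2(t,s)\,ds\le K\delta$, a second application gives
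\[
|y(t)-y^\delta(t)|\le\mathcal G\Big[\int_0^T\Theta(\xi,\xi^\delta)\,ds+K\Big(\delta\int_0^T|f^\delta|^2\,ds\Big)^{1/2}\Big].
\]
Hence
\begin{equation}
\E\,|\phi(t)-\phi^\delta(t)|^2\le N\,o_\delta(1).
\label{eq:close}
\end{equation}
This removes the discretization from $\av{\bm C}$.

For $\Psi$ we need an operator bound as well. The Gaussian Poincar\'e inequality bounds a variance by the mean squared Cameron--Martin gradient \cite{bog}. A Cameron--Martin direction of unit norm moves $\xi(t)$ by a vector of length at most $K$, for each $t$. By Gronwall's inequality, the derivative of $\phi(t)$ in such a direction has length at most $K(1+\|D\bm R^\top\|)\mathcal G$. Applying the Poincar\'e inequality to every unit projection of $\phi(t)$ gives
\begin{equation}
\|\bm C(t,t)\|\le K(1+\|D\bm R^\top\|)^2\,\E_\xi\mathcal G^2,\qquad\text{so}\quad\E\|\bm C(t,t)\|\le KN/M .
\label{eq:op}
\end{equation}
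The same holds for $\bm C^\delta$.

For any random vectors $v$ and $v'$, Cauchy--Schwarz in each row gives
\begin{equation}
\|\E\,vv'^\top\|_F^2\le\E|v|^2\,\|\E\,v'v'^\top\| .
\label{eq:cs}
\end{equation}
Apply this at fixed $\bm J$ to $\bm C$, to $\bm C^\delta$, and to both terms of
\[
\bm C(t,s)-\bm C^\delta(t,s)=\E_\xi\big[(\phi-\phi^\delta)(t)\,\phi(s)^\top\big]+\E_\xi\big[\phi^\delta(t)\,(\phi-\phi^\delta)(s)^\top\big].
\]
By Eqs.~\eqref{eq:close} and \eqref{eq:op}, $\E\|\bm C\|_F$ and $\E\|\bm C^\delta\|_F$ are at most $KN/\sqrt M$, while $\E\|\bm C-\bm C^\delta\|_F\le o_\delta(1)N/\sqrt M$. Thus $(M/N)(\Psi-\Psi^\delta)\to0$ in probability as $\delta\to0$, uniformly in $N$. Together with Lemma~\ref{lem:dmft}, letting $N\to\infty$ and then $\delta\to0$ proves Theorem~\ref{thm:c}. \qed

\section{Long times and single trajectories}
\label{app:long}

\subsection{Proof of Proposition~\ref{prop:stat}}

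Choose $t_0$ such that $\int|S(t,s)|\,ds\le\theta$ for $t\ge t_0$. The kernel $S$ is bounded and strictly causal on $[0,t_0]$. For large $p$, it therefore has norm at most $\theta$ for the supremum norm with weight $e^{-p\min(t,t_0)}$. Hence $\sup_t\int|S^k(t,s)|\,ds\le e^{pt_0}\theta^k$, and the series \eqref{eq:main} is dominated uniformly in time.

By induction on $k$, $S^k(t,t-\cdot)$ converges in $L^1$ to the $k$-fold convolution of $S_\infty$. Since $C$ is bounded, each term of the series converges to the corresponding convolution. Taking Fourier transforms, with $C_\infty(\omega)$ read as a spectral measure, gives Eq.~\eqref{eq:freq}. \qed

\subsection{Proof of Proposition~\ref{prop:time}}

Here $K$ depends only on $\phi,\sigma_0,\alpha_0$. By Lemma~\ref{lem:lip} and $M\to\infty$, we have $\E_\xi\Lambda(\xi(0))\le Kb_0$ with probability tending to one. Gaussian concentration and a $1/2$-net show that, with probability tending to one, $\bm We$ and $\bm Le$ have $\ell_4$ norm at most $K(N^{1/4}+\sqrt M)/\sqrt N$ for all unit vectors $e$. On this event, H\"older's inequality shows that $\Lambda(\xi)$ is Lipschitz with constant
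\[
Kb_0\sqrt{N/M}\,(\sqrt N+M)/N\le Kb_0 .
\]

Fix such couplings, and extend $\xi$ to all real times. It is an $L^2$-bounded filter of white noise, so $\int_s^t\Lambda(\xi(r))\,dr$ is $Kb_0\sqrt{t-s}$-Lipschitz in that noise. An $a$-Lipschitz Gaussian functional $X$ obeys $\E e^X\le e^{\E X+a^2/2}$ \cite{bog}. For small $b_0$ we conclude that
\[
\mathcal G(s,t)=\exp\int_s^t\big[\Lambda(\xi(r))-1\big]\,dr\quad\text{satisfies}\quad\|\mathcal G(s,t)\|_{L^4(\xi)}\le e^{-(t-s)/2}.
\]

Let $y^s$ solve $\dot y=-y+f(\xi,y)$ with $y^s(s)=0$. For $s'<s\le t$, Eq.~\eqref{eq:lip} gives
\[
|y^{s'}(t)-y^s(t)|\le\int_{s'}^s\mathcal G(r,t)\,\Theta(\xi(r),0)\,dr .
\]
The right side has $L^2(\xi)$ norm at most $2e^{-(t-s)/2}\|\Theta(\xi(0),0)\|_{L^4(\xi)}$, and the last norm is $\mathcal O(\sqrt N)$ in probability. Thus $y^s$ converges, as $s\to-\infty$, to a stationary solution. It is ergodic, being a shift-equivariant function of $\xi$. Its distance from $y^0(t)$ is almost surely integrable in $t$, so the time averages exist and equal its covariances.

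The proof of Eq.~\eqref{eq:op}, with $\int_0^t\mathcal G(s,t)\,ds$ in place of $\mathcal G$, gives $\sup_t\|\bm C(t,t)\|=\mathcal O(N/M)$ in probability. The stationary covariance inherits this bound. By Eq.~\eqref{eq:cs}, $(M/N)\Psi(t,t,t+\tau_1,t+\tau_2)$ and $\av{\bm C(t,t+\tau)}$ differ from their stationary values by at most $e^{-t/2}$ times a tight random variable. Theorem~\ref{thm:c} now gives the first claim.

If $O=0$ and $g$ is fixed, then $C$ does not depend on $N$, and the last estimate shows that $C(t,t+\tau)$ is Cauchy in $t$. Its limit is continuous, because the mean-square increments of $x=\xi+\kappa\eta$ are uniformly small. The variance of $x(t)$ converges, and hence so does $S(t,t-\tau)=e^{-\tau}\E\phi'(x(t))$, in $L^1$. Finally, $g\beta\le b_0\|\phi'\|_\infty<1$. Apply Proposition~\ref{prop:stat} to each of the two terms of Eq.~\eqref{eq:F0}. \qed

\subsection{Proof of Eq.~\eqref{eq:one}}
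\label{app:one}

Run one trial of the map, with $z=D\bm R^\top\phi$ and $h=\bm Lz$. The matrices $\bm R$ and $\bm L$ are independent, and each is applied from one side only. The proof of Lemma~\ref{lem:rep} therefore gives $z=\hat C^{1/2}Da$ and $h=\hat Q^{1/2}b$. Steps (i) and (iii) of Lemma~\ref{lem:conc} apply with $\hat S=\hat R=0$ in this representation.

Because $C$ is diagonal, the reference activities at different times are independent and centered. For $t>s$, the first line of Eq.~\eqref{eq:taylor} and the identity $\hat Q=\hat C^{1/2}[Da,Da](\hat C^{1/2})^\top$ give
\[
\hat C(t,s)\simeq[\phi^0,\phi^0]_{ts}+\beta_t\beta_s\,\hat Q(t-1,s-1),\qquad
\hat Q(t,s)\simeq g^2\hat C(t,s)+[D\gamma,D\gamma]_{ts}.
\]
The term containing $\beta_s$ is absent when $s=0$. For distinct pairs $t>s$, the bracketed terms are centered and mutually uncorrelated, with variances $C_tC_s/N$ and $g^4C_tC_s/\Me$. Iterating, and treating the event $\cE>c_0$ as before, we obtain
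\[
N\,\E\,\hat C(t,s)^2=C_tC_s+\Big(1+\frac N{\Me}\Big)\sum_{k=1}^sg^{4k}C_{t-k}C_{s-k}\prod_{j=0}^{k-1}\beta_{t-j}^2\beta_{s-j}^2+\mathcal O(N\epsilon^3).
\]
By Eq.~\eqref{eq:F0}, the main term is $\Psi_\star(t,s,t,s)$. \qed

\begin{thebibliography}{99}
\bibitem{scs} H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. \textbf{61}, 259 (1988).
\bibitem{cal} D. G. Clark, L. F. Abbott, and A. Litwin-Kumar, Phys. Rev. Lett. \textbf{131}, 118401 (2023).
\bibitem{mo} F. Mastrogiuseppe and S. Ostojic, Neuron \textbf{99}, 609 (2018).
\bibitem{rmm} D. G. Clark, O. Marschall, A. van Meegen, and A. Litwin-Kumar, Connectivity structure and dynamics of nonlinear recurrent neural networks, arXiv:2409.01969.
\bibitem{zpn} Z. Zhao, M. J. Pasek, and I. M. Nemenman, arXiv:2605.26551.
\bibitem{mrt} G. Mato, F. Rigatuso, and G. Torroba, arXiv:2610.31575.
\bibitem{multi} O. Marschall, D. G. Clark, and A. Litwin-Kumar, A theory of multi-task computation and task selection, eLife \textbf{15}, RP111734 (2026).
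\bibitem{sbg} V. Schmutz, J. Brea, and W. Gerstner, Phys. Rev. Lett. \textbf{134}, 018401 (2025).
\bibitem{sh} X. Shen and Y. Hu, Covariance spectrum in nonlinear recurrent neural networks, arXiv:2508.05288.
\bibitem{lin} D. G. Clark, Linear equivalence of nonlinear recurrent neural networks, arXiv:2604.23489.
\bibitem{wak} A. J. Wakhloo, preprint (2026), as described in Ref.~\cite{lin}.
\bibitem{bolt} E. Bolthausen, Commun. Math. Phys. \textbf{325}, 333 (2014).
\bibitem{bm} M. Bayati and A. Montanari, IEEE Trans. Inf. Theory \textbf{57}, 764 (2011).
\bibitem{lu} Y. M. Lu, Householder dice, IEEE Trans. Inf. Theory \textbf{67}, 8264 (2021).
\bibitem{gerb} C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala, and L. Zdeborov\'a, arXiv:2210.06591.
\bibitem{ccpv} M. Celentano, C. Cheng, A. Pananjady, and K. A. Verchand, arXiv:2507.19611.
\bibitem{ccm} M. Celentano, C. Cheng, and A. Montanari, arXiv:2112.07572.
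\bibitem{mss} L. Molgedey, J. Schuchhardt, and H. G. Schuster, Phys. Rev. Lett. \textbf{69}, 3717 (1992).
\bibitem{janson} S. Janson, \emph{Gaussian Hilbert Spaces} (Cambridge University Press, 1997).
\bibitem{versh} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{bog} V. I. Bogachev, \emph{Gaussian Measures} (American Mathematical Society, 1998).
\end{thebibliography}

\end{document}
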